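# The Price of Entrywise Dependence in Structured Matrix Learning: Minimax Rates under $k$-wise Independent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Chai and Fan bounded the error of incoherent-constrained least squares for low-rank-plus-sparse denoising under arbitrary noise. We ask whether a better estimator exists when the dependence among the noise entries is very weak, and show that none does. If every $k$ entries of a $p\times p$ sub-Gaussian noise matrix are independent, the minimax squared Frobenius risk at rank $r$ and sparsity $s$ is of order
$$\sigma^2\big\{rp\,(p/r)^{1/\lfloor k/2\rfloor}+s\log p\big\}.$$
This holds for every fixed $k\ge2$ and all ranks up to $p/\log^2p$, and their estimator attains the rate without knowing $k$. No fixed order of independence therefore restores the classical rate. At rank one, the lower bound persists up to one logarithm when every noise entry is exactly Gaussian. The proof hides an independent copy of the signal inside the noise. Its main step is a deconvolution lemma: up to any fixed order of moments, a Gaussian matrix is the sum of a polynomially large low-rank spike and an independent remainder. As a by-product, the trace bound on the spectral norm of $k$-wise independent sign matrices is tight for every fixed $k$.

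## 1 Introduction

Recovering a low-rank-plus-sparse matrix from a noisy copy is the common core of robust PCA, factor analysis and multitask regression (Chandrasekaran et al., 2011; Candès et al., 2011; Agarwal et al., 2012). In the simplest version one observes $Y=L+S+W\in\mathbb R^{p\times p}$, where $L$ has rank $r$ and $S$ has $s\lesssim p$ nonzero entries. For independent noise entries of scale $\sigma$, the optimal squared error is of order $\sigma^2(rp+s\log p)$.

Chai and Fan (2024) removed all assumptions on $W$. They proved that least squares, constrained to incoherent $L$ and sparse $S$, satisfies
$$\|\widehat L-L\|_F^2+\|\widehat S-S\|_F^2\lesssim r\|W\|^2+s\|W\|_{\max}^2\tag{1}$$
for every realization of the noise. Their optimality results concern two extremes: adversarial noise, and Gaussian noise with independent rows or entries. In between, one might hope to do better. The bound (1) pays in full for every large singular value of $W$, whereas an estimator that knows the entries to be nearly independent could try to distinguish such a value from the signal.

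The standard scale for near-independence is $k$-wise independence, under which every $k$ entries are mutually independent. A small example shows what can go wrong. Let $u,v,u',v'$ be independent uniform sign vectors. The entries of $W=uv^\top$ are 3-wise independent. If $L=u'v'^\top$, nothing in $L+W$ indicates which summand is the signal. Every estimator then has error of order $p^2$, the same as the raw data. The example fails at $k=4$, because the four corners of any rectangle in $W$ have product one. This leads to the question of the present paper:

*How much entrywise independence does the classical rate require, and can any estimator improve on constrained least squares when there is less?*

We determine the minimax rate for every fixed $k$. With $q=\lfloor k/2\rfloor$, the cost of the low-rank part is multiplied by $(p/r)^{1/q}$, and the cost of the sparse part is unchanged. The estimator of Chai and Fan is optimal at every $k$.

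The upper bound is a short trace computation, and the work lies in the lower bound. Two-point arguments do not help, since under pairwise independence a linear statistic separates any two fixed signals at distance much larger than $\sigma$. We keep the idea of the example and hide a decoy, an independent copy of the signal, inside the noise.

Adding a decoy to independent noise inflates the traces of $(WW^\top)^j$, which $k$-wise independence forbids. We compensate by moving the other singular values. The moments of a rotation-invariant matrix up to order $2q+1$ depend only on its first $q$ traces. In those traces, $p$ singular values of size $\sqrt p$ can absorb $r$ outliers of size $\sqrt{tp}$ as long as $rt^q\ll p$. This is the source of the exponent. We then pass from matching moments to exact $k$-wise independence, losing only a constant factor.

The paper makes three contributions. The first is the sharp minimax rate in Theorem 2.3. The second is to show that more knowledge of the noise does not remove the obstruction. It survives exactly Gaussian marginals (Theorem 3.1), and it occurs for a single known noise distribution with Gaussian moments up to order $k$ (Theorem 3.2). The third is the construction itself, which gives $k$-wise independent sign matrices whose spectral norm has the largest possible order (Corollary 3.3).

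### 1.1 Notation

We write $\|M\|$, $\|M\|_F$, $\|M\|_{\max}$ and $\|M\|_0$ for the spectral norm, the Frobenius norm, the largest absolute entry and the number of nonzero entries. The sum of the $r$ largest squared singular values is $\|M\|_{(r)}^2$. The set $\mathcal O^\mu_{p,r}$ consists of the $p\times r$ matrices with orthonormal columns whose rows have squared norm at most $\mu r/p$.

Entries are indexed by $e\in[p]^2$, and $M^H=\prod_{e\in H}M_e$ for $H\subset[p]^2$. The matrix $[M]_b$ is obtained by clipping each entry to $[-b,b]$. For a possibly random $M$ with $\|M\|_{\max}\le1$, $\operatorname{Rad}(M)$ is a sign matrix whose entries are, conditionally on all earlier randomness, independent with means $M_e$. The matrix $G$ is $p\times p$ with independent standard Gaussian entries.

Throughout, $q=\lfloor k/2\rfloor$. Constants $c,C$ and those implied by $O(\cdot)$ and $\asymp$ depend only on $k$, unless they are called absolute. The term $o(1)$ refers to $p\to\infty$ with $k$ fixed, uniformly in $r$.

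### 1.2 Outline

Section 2 states the minimax theorem and the key lemma. Section 3 treats Gaussian marginals, a known noise distribution and the spectral norm. Section 4 concludes. Related work and all proofs are in the supplementary material.

## 2 Low-rank-plus-sparse estimation under $k$-wise independence

We observe $Y=L+S+W$ and use the parameter space over which Chai and Fan optimize.

**Definition 2.1.** The class $\mathcal C$ consists of the pairs $(L,S)$ with $\|S\|_0\le s$ and $L=U\Sigma V^\top$, where $U,V\in\mathcal O^\mu_{p,r}$ and $\Sigma$ is diagonal.

**Definition 2.2.** The class $\mathcal W_k(\sigma)$ consists of the distributions of $W$ under which every $k$ distinct entries are mutually independent and $\mathbb E\exp(\lambda W_e)\le\exp(\lambda^2\sigma^2/2)$ for all $e$ and all $\lambda\in\mathbb R$.

In particular, the entries have mean zero. Their incoherent-constrained least-squares estimator is
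$$(\widehat L,\widehat S)\in\operatorname*{argmin}_{(L,S)\in\mathcal C}\|Y-L-S\|_F^2.\tag{2}$$
It uses neither $k$ nor $\sigma$. We compare it with the minimax risk
$$\mathfrak R_k=\inf_{\widehat L,\widehat S}\ \sup_{(L,S)\in\mathcal C}\ \sup_{\mathcal W_k(\sigma)}\mathbb E\big\{\|\widehat L-L\|_F^2+\|\widehat S-S\|_F^2\big\},$$
where the infimum is over all estimators.

### 2.1 Results on the minimax risk

**Theorem 2.3.** *For each $k\ge2$ there are $c_k>0$ and $p_k$ such that the following holds. If $p\ge p_k$, $\mu\ge2$, $1\le r\le p/\log^2p$ and $0\le s\le p/(16\mu r)$, then*
$$c_k\,\sigma^2\Big\{rp\Big(\frac pr\Big)^{1/q}+s\log p\Big\}\ \le\ \mathfrak R_k\ \le\ C\sigma^2\Big\{rp\Big(\frac pr\Big)^{1/q}+s\log p\Big\}.$$
*The constant $C$ is absolute, and estimator (2) attains the upper bound.*

**Remark 1.** At bounded rank and $\sigma=1$, the risk is of order $p^2$ for $k=2,3$, of order $p^{3/2}$ for $k=4,5$, of order $p^{4/3}$ for $k=6,7$, and so on. The upper bound does not need $p\ge p_k$. The classical rate therefore returns once $k\ge2\log(p/r)+2$.

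**Remark 2.** The theorem shows how far (1) can be improved over $\mathcal W_k(\sigma)$. At bounded rank, its worst-case expectation is already optimal. For growing rank, the only gain is a factor $r^{1/q}$ in the first term. It is obtained for the same estimator by replacing $r\|W\|^2$ with $\|W\|_{(r)}^2$.

**Remark 3.** The least favorable noise distribution may depend on the signal, as the noise in count data does. For $k\ge4$ our hard instances have $Y\in\{-1,1\}^{p\times p}$. They are random bipartite graphs with $k$-wise independent edges and a low-rank matrix of edge probabilities. Section 3.2 treats a fixed noise distribution.

To state the key lemma, call
$$A=\sqrt{t/p}\;UV^\top$$
an *$(r,t)$-spike* if $U,V\in\mathbb R^{p\times r}$ have i.i.d. entries from a symmetric distribution of variance one, called the *factor distribution*. A spike is Rademacher or Gaussian according to this distribution. For $r\ll p$, its nonzero singular values are close to $\sqrt{tp}$.

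**Lemma 2.4 (Hidden spike).** *For each $k\ge2$ there are constants $\delta,\varepsilon\in(0,1)$ and $b\ge5$, with $\varepsilon b\le1$, such that the following holds for all large $p$. Suppose that $r=1$, or that $k\ge4$ and $r\le p/\log^2p$. Let $A$ be a Rademacher $(r,t)$-spike with*
$$t=(\delta p/r)^{1/q}.$$
*Then $\mathbb P(A\ne[A]_b)=o(1)$. Moreover, there is a random matrix $N$, independent of $A$ and with $\|N\|_{\max}\le1-\varepsilon b$, such that*
$$\xi^\circ=\operatorname{Rad}\big(\varepsilon[A]_b+N\big)$$
*is within total variation distance $1/10$ of a matrix $\xi$ of $k$-wise independent uniform signs.*

The independence of $N$ and $A$ is essential. A large noise singular value by itself only defeats particular estimators. Independence lets us exchange the decoy with the signal, and this defeats all estimators.

## 3 Further consequences

### 3.1 Exactly Gaussian entries

The class $\mathcal W_k(\sigma)$ leaves the marginal distributions unspecified. An estimator that knew them could examine entrywise transformations of $Y$ for evidence of the decoy. The next theorem shows that this cannot change the exponent.

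**Theorem 3.1.** *Fix $k\ge2$. For all large $p$ there is $\theta>0$ with*
$$\theta^2p^2\asymp\frac{\sigma^2p^{1+1/q}}{\log p}$$
*and the following property. For every estimator $\widehat L$, there are sign vectors $u,v$ and a noise matrix $W$ with $k$-wise independent $\mathcal N(0,\sigma^2)$ entries such that, for $L=\theta uv^\top$ and $Y=L+W$,*
$$\mathbb P\big(\|\widehat L-L\|_F^2\ge\|L\|_F^2/8\big)\ge1/3.$$

**Remark 4.** These signals have rank one and incoherence $\mu=1$. Their norm $\theta p$ exceeds, by a power of $p$, the scale $\sigma\sqrt p$ above which PCA is consistent under independent noise.

### 3.2 A known noise distribution

Theorem 2.8 of Chai and Fan (2024) concerns the minimax risk for one fixed noise distribution. The same rate as in Theorem 2.3 appears in that formulation when weak dependence is measured by moments.

**Theorem 3.2.** *Fix $k\ge2$. Let $p$ be large, $\mu\ge4k$, $1\le r\le p/\log^2p$ and $s=0$. There is a single distribution for $W$, not depending on $L$, with the following properties. Its entries are sub-Gaussian with parameter $O(1)$, all its mixed moments of degree at most $k$ equal those of $G$, and*
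$$\inf_{\widehat L}\sup_{(L,0)\in\mathcal C}\mathbb E\|\widehat L-L\|_F^2\asymp rp\,(p/r)^{1/q}.$$
*Estimator (2) attains this rate.*

### 3.3 The spectral norm under limited independence

**Corollary 3.3.** *Fix $k\ge2$. Every $p\times p$ matrix $\xi$ of $k$-wise independent uniform signs satisfies $\mathbb E\|\xi\|\le Cp^{1/2+1/(2q)}$. For all large $p$, there is such a matrix with*
$$\mathbb P\big(\|\xi\|\ge c_k\,p^{1/2+1/(2q)}\big)\ge0.8.$$

The first statement is the usual trace bound. The second shows that it cannot be improved for any fixed $k$.

## 4 Conclusion

Under $k$-wise independent noise, low-rank denoising is harder than under independent noise by the factor $(p/r)^{1/\lfloor k/2\rfloor}$. An estimator designed for arbitrary dependence attains this rate, so knowing that the noise is $k$-wise independent does not lead to a better one.

Three questions remain open. Our constants $c_k$ are not explicit, so we do not determine the rate for $k$ growing more slowly than $\log(p/r)$. Theorem 3.1 is restricted to rank one and loses a logarithm. Finally, for $k\ge4$ we do not know whether the fixed distribution in Theorem 3.2 can be made exactly $k$-wise independent.

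# Supplementary Material

Appendix A discusses related work. Appendices B and C prove the results of Sections 2 and 3. Appendix D proves the key lemma, and Appendix E lists the published results that we use.

## A Related work

- **Noisy matrix recovery.** Agarwal et al. (2012) proved deterministic error bounds and Gaussian minimax lower bounds under a spikiness condition. Chai and Fan (2024) obtained (1) under incoherence, and Chen et al. (2026) extended that approach to transfer learning. Other departures from white noise retain full independence along at least one direction. Examples are independent entries of unknown distribution (Montanari et al., 2018) and independent rows or columns (Agterberg et al., 2022; Gavish et al., 2022).

- **Limited independence.** Alon and Nussboim (2008) studied $k$-wise independent random graphs. They used the fact that low-order traces have the same expectation as under full independence, and obtained spectral bounds of order $p^{3/4}$ for $k=4$ and $p^{1/2}$ for logarithmic $k$. Our upper bound uses the same observation. The example in Section 1 is a bipartite form of their pairwise independent graph. The passage from approximate to exact $k$-wise independence goes back to Alon et al. (2003), and we use the sharp form of O'Donnell and Zhao (2018).

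- **Moment matching.** Diakonikolas et al. (2017) hide a large feature of a one-dimensional distribution by a compactly supported correction that restores its first moments. Our adjustment of the spectrum, and our choice of $h$ in Lemma D.2, are in that spirit. Bercovici and Voiculescu (1995) showed that the semicircle law has free summands that are not semicircular. Lemma D.1 is a finite-order analogue for Gaussian matrices, with one summand of polynomially larger norm.

The closest construction that we know is Theorem 1.6 of Buhai et al. (2025). They also use rotation invariance to reduce low-degree polynomials to symmetric functions of the spectrum, and thereby hide a top eigenvalue. Their null distribution is not a product distribution, their moments match approximately, and their outlier lies only slightly outside the bulk. We need exact agreement with a product distribution, outliers of the largest possible order, and a spike independent of the remainder. We know of no earlier minimax rate for matrix denoising under $k$-wise independence.

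| | Noise | Squared error, $s=0$, $\sigma=1$ | Type of result |
|---|---|---|---|
| Chai and Fan, Theorem 2.5 | arbitrary | $r\Vert W\Vert^2$ | upper bound |
| Chai and Fan, Theorem 2.8 | independent Gaussian rows | $rp$ | minimax rate |
| Theorem 2.3 | $k$-wise independent | $rp(p/r)^{1/q}$ | minimax rate |
| Theorem 3.1 | $k$-wise independent Gaussian, $r=1$ | $p^{1+1/q}$ | minimax up to $\log p$ |

## B Main proofs in Section 2

By scaling, we take $\sigma=1$ in all proofs.

### B.1 Proof of the upper bound in Theorem 2.3

We follow the argument of Chai and Fan. Their separation lemma has a factor $r^3$. The usual splitting along row and column spaces gives a version with a factor $r$, which widens the admissible range of $s$.

Let $\Delta_L=\widehat L-L$ and $\Delta_S=\widehat S-S$. Let $\Pi$ project onto the left frame of $\widehat L$, and let $\Pi'$ project onto the right frame of $L$. Then $(I-\Pi)\Delta_L(I-\Pi')=0$, so $\Delta_L=\Pi\Delta_L+(I-\Pi)\Delta_L\Pi'$. Every column of $\Pi$ and $\Pi'$ has norm at most $\sqrt{\mu r/p}$. Hence
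$$\|\Delta_L\|_{\max}\le\sqrt{\mu r/p}\,\big(\|\Pi\Delta_L\|_F+\|(I-\Pi)\Delta_L\|_F\big)\le\sqrt{2\mu r/p}\,\|\Delta_L\|_F.$$
Since $\|\Delta_S\|_0\le2s\le p/(8\mu r)$, it follows that $|\langle\Delta_L,\Delta_S\rangle|\le\frac12\|\Delta_L\|_F\|\Delta_S\|_F$.

Put $\rho=\|\Delta_L\|_F^2+\|\Delta_S\|_F^2$. Optimality in (2) and $\operatorname{rank}\Delta_L\le2r$ give
$$\frac\rho2\le\|\Delta_L+\Delta_S\|_F^2\le2\langle W,\Delta_L+\Delta_S\rangle\le2\sqrt2\,\big(\|W\|_{(r)}\|\Delta_L\|_F+\sqrt s\,\|W\|_{\max}\|\Delta_S\|_F\big).$$
By Cauchy–Schwarz,
$$\rho\le32\big(\|W\|_{(r)}^2+s\|W\|_{\max}^2\big).\tag{3}$$

A union bound gives $\mathbb E\|W\|_{\max}^2\le C\log p$. For the other term we may assume $q\le p$, because the classes $\mathcal W_k$ are nested and $p^{1/p}\le2$. Each monomial of $\operatorname{Tr}(WW^\top)^q$ involves at most $2q\le k$ entries. Its expectation is therefore unchanged if the entries are made fully independent, and Fact E.1 gives $\mathbb E\operatorname{Tr}(WW^\top)^q\le p(Cp)^q$. The inequalities of Hölder and Jensen now yield
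$$\mathbb E\|W\|_{(r)}^2\le r^{1-1/q}\big\{\mathbb E\operatorname{Tr}(WW^\top)^q\big\}^{1/q}\le Crp\,(p/r)^{1/q}.\tag{4}$$
All constants in this subsection are absolute. ∎

### B.2 Two lemmas for the lower bounds

**Lemma B.1.** *Let $(L,L',Y)$ be random. Let $\mathcal E$ be an event determined by this triple, symmetric in $L$ and $L'$, on which $\|L-L'\|_F^2\ge4a$. Suppose that the distribution of the triple, restricted to $\mathcal E$, is invariant under exchanging $L$ and $L'$. Then every estimator satisfies*
$$\mathbb P\big(\|\widehat L(Y)-L\|_F^2\ge a\big)\ge\mathbb P(\mathcal E)/2.$$

*Proof.* On $\mathcal E$, the estimate is at distance at least $\sqrt a$ from $L$ or from $L'$. These two subevents of $\mathcal E$ have equal probability. ∎

**Lemma B.2.** *Let $A,B$ be independent $(r,t)$-spikes with a fixed factor distribution supported in $[-a,a]$, and let $r\le p/\log^2p$. With probability $1-o(1)$, the matrix $B$ has rank $r$, its singular frames lie in $\mathcal O_{p,r}^{2a^2}$, and $\|A-B\|_F^2\ge rtp/2$.*

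*Proof.* Let $U,V$ and $U',V'$ be the factors of $A$ and $B$. By Fact E.1, with probability $1-o(1)$ all singular values of $[U,U']$ and $[V,-V']$ are at least $\sqrt{p/2}$. On this event,
$$\|A-B\|_F^2=\frac tp\big\|[U,U'][V,-V']^\top\big\|_F^2\ge\frac tp\cdot\frac p2\cdot rp.$$
Also, the diagonal entries of the projection $U'(U'^\top U')^{-1}U'^\top$ are at most $a^2r/(p/2)$. The same holds for $V'$. ∎

### B.3 Proof of the lower bound in Theorem 2.3

It suffices to prove the two terms separately. For the sparse term, take $L=0$ and $W=G$, and apply Fact E.5 in dimension $p^2$. For the low-rank term, take $S=0$.

*The case $k\in\{2,3\}$.* Let $W$ and $L$ be independent Rademacher $(r,p/r)$-spikes. Each entry of $W=UV^\top/\sqrt r$ is a normalized sum of $r$ independent signs, so it satisfies the sub-Gaussian condition.

Any three entries form a forest in the complete bipartite graph on rows and columns. Consider an edge at a leaf of this forest. Conditionally on all rows of $U$ and $V$ except the one indexed by that leaf, its entry has a fixed distribution, while the other entries are determined. Removing leaves in turn proves 3-wise independence.

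The observation $L+W$ is symmetric in $L$ and $W$. By Lemmas B.1 and B.2, with probability at least $1/2-o(1)$ we have both $(L,0)\in\mathcal C$ and $\|\widehat L-L\|_F^2\ge p^2/8$. This is the required bound for $q=1$.

*The case $k\ge4$.* Take $A,N,\xi^\circ,\xi$ from Lemma 2.4. Let $B$ be a copy of $A$, independent of all of them, and set
$$L=\frac\varepsilon2B,\qquad Y=\operatorname{Rad}\Big(\frac{\varepsilon[B]_b+\xi}{2}\Big).$$
Call a value of $B$ good if $B=[B]_b$ and $(L,0)\in\mathcal C$. By Lemmas 2.4 and B.2, $B$ is good with probability $1-o(1)$.

Fix a good value of $B$. Each $Y_e$ is a function of $\xi_e$ and of its own independent randomness, so the entries of $Y$ are $k$-wise independent. They are signs with means $L_e$. By Hoeffding's lemma, the distribution of $W=Y-L$ belongs to $\mathcal W_k(1)$.

Now define $Y^\circ$ in the same way, with $\xi^\circ$ in place of $\xi$. The distributions of $(B,Y)$ and $(B,Y^\circ)$ differ by at most $1/10$ in total variation. Given $(A,B,N)$, the entries of $Y^\circ$ are independent signs with mean matrix
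$$\tfrac12\big(\varepsilon[B]_b+\varepsilon[A]_b+N\big).$$
Since $A,B,N$ are independent and $A,B$ have the same distribution, the distribution of $(A,B,Y^\circ)$ is invariant under exchanging $A$ and $B$.

Apply Lemmas B.1 and B.2 with $L'=\varepsilon A/2$, and then return to $Y$. Every estimator satisfies
$$\mathbb P\Big(B\text{ is good and }\|\widehat L(Y)-L\|_F^2\ge\frac{\varepsilon^2rtp}{32}\Big)\ge\frac12-\frac1{10}-o(1)\ge\frac13.$$
Some good value of $B$ therefore has risk at least $\varepsilon^2rtp/96$. Since $rtp=\delta^{1/q}rp(p/r)^{1/q}$, the proof is complete. ∎

## C Proofs in Section 3

### C.1 Proof of Theorem 3.1

Apply Lemma 2.4 with $r=1$. Put $\eta=\sqrt{t/p}\le1$, so that $A=[A]_b=\eta\alpha$, where $\alpha$ is a random rank-one sign matrix. Let $\beta$ be a copy of $\alpha$, independent of everything else, and set
$$T=3\sqrt{\log p},\qquad\theta=\frac{\varepsilon\eta}{4T},\qquad L=\theta\beta,\qquad L'=\theta\alpha.$$
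Then $\theta^2p^2=\varepsilon^2tp/(144\log p)$, which has the stated order.

Let $\varphi$ be the standard Gaussian density, and define
$$\bar\varphi(y)=\frac{\varphi(y-\theta)+\varphi(y+\theta)}2,\qquad d(y)=\frac{\varphi(y-\theta)-\varphi(y+\theta)}2.$$
Given $(\beta,\xi)$, draw the entries $Y_e$ independently with densities
$$\varphi(y-\theta\beta_e)+\frac{\xi_e}{\varepsilon\eta}\,d(y)\,\mathbf 1\{|y|\le T\}.\tag{5}$$
This function integrates to one because $d$ is odd. It is nonnegative because $\theta T\le1/4$ and, for $|y|\le T$,
$$\frac{|d(y)|}{\varphi(y\pm\theta)}\le e^{\theta T}\sinh(\theta T)\le2\theta T=\frac{\varepsilon\eta}2.$$
Averaging (5) over the uniform sign $\xi_e$ leaves $\varphi(y-\theta\beta_e)$. Thus, for each fixed $\beta$, the entries of $Y-L$ are $k$-wise independent and exactly standard Gaussian.

Define $Y^\circ$ with $\xi^\circ$ in place of $\xi$, at a cost of $1/10$ in total variation. The density (5) is affine in $\xi_e$. Given $(\alpha,\beta,N)$, the entries of $Y^\circ$ are therefore independent, and on $[-T,T]$ their densities are
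$$\bar\varphi(y)+\Big(\beta_e+\alpha_e+\frac{N_e}{\varepsilon\eta}\Big)d(y).$$
This expression is symmetric in $\alpha$ and $\beta$. Outside $[-T,T]$ the density is $\varphi(y-\theta\beta_e)$, so
$$\mathbb P(\|Y^\circ\|_{\max}>T)\le2p^2e^{-(T-\theta)^2/2}=o(1).$$

By Lemma B.2, the event
$$\mathcal E=\big\{\|Y^\circ\|_{\max}\le T,\ \|L-L'\|_F^2\ge\theta^2p^2/2\big\}$$
has probability $1-o(1)$. Lemma B.1 then shows that $\|\widehat L(Y)-L\|_F^2\ge\theta^2p^2/8$ with probability at least $2/5-o(1)$. The same bound holds for some fixed value of $\beta$. ∎

### C.2 Proof of Theorem 3.2

Take $\delta_0$ and $Z$ from Lemma D.1 below, with $t=(\delta_0p/r)^{1/q}$. Use as factor distribution the Gauss–Hermite quadrature rule with $q+1$ nodes. It has the standard Gaussian moments through degree $2q+1$. Its nodes are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt q$, so they lie in $[-2\sqrt q,2\sqrt q]$.

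Let $A$ be an $(r,t)$-spike with this factor distribution, independent of $Z$, and put $W=A+Z$. Through degree $2q+1$, the moments of $A$ equal those of a Gaussian spike. The moments of $W$ therefore equal those of $G$.

The entries of $A$ are sub-Gaussian with parameter $O(1)$ by Hoeffding's inequality, since $rt/p\le1$. So are the entries of $Z=O_1DO_2$. Indeed, given $(O_1,D)$, each is the inner product of a uniform unit vector with a vector of norm at most $2\sqrt p$.

Let $L$ be an independent copy of $A$. The observation $L+A+Z$ is symmetric in $L$ and $A$. Lemmas B.1 and B.2 give the lower bound, because $8q\le\mu$. The upper bound follows from (3) and (4), since $\mathbb E\operatorname{Tr}(WW^\top)^q=\mathbb E\operatorname{Tr}(GG^\top)^q$. ∎

### C.3 Proof of Corollary 3.3

The upper bound is (4) with $r=1$. For the lower bound, use the notation of Section C.1 and write
$$\langle\xi^\circ,\alpha\rangle=\varepsilon\eta p^2+\langle N,\alpha\rangle+\langle\xi^\circ-\varepsilon A-N,\alpha\rangle.$$
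The entries of $\alpha$ are uncorrelated and independent of $N$, so the second term has second moment at most $p^2$. The same bound holds for the third term, by conditional independence.

Since $\eta p^2\ge p^{3/2}$, Chebyshev's inequality gives
$$\|\xi^\circ\|\ge\frac{\langle\xi^\circ,\alpha\rangle}p\ge\frac\varepsilon2\sqrt{tp}$$
with probability $1-o(1)$. Passing to $\xi$ costs at most $1/10$. ∎

## D Key lemma

### D.1 Proof sketch

The proof of Lemma 2.4 uses three intermediate lemmas. The first splits a large Gaussian spike off a Gaussian matrix, at the level of moments. Below, $O_1,O_2$ are independent Haar orthogonal matrices, independent of everything else.

**Lemma D.1 (Deconvolution).** *For each $q\ge1$ there is $\delta_0\in(0,1)$ such that the following holds for all large $p$. Let $A$ be a Gaussian $(r,t)$-spike with $t\ge1$ and $rt^q\le\delta_0p$. There is a random diagonal matrix $D$, independent of $A$, with $\|D\|\le2\sqrt p$ and $\|D\|_F^2\ge p^2/2$, such that $Z=O_1DO_2$ satisfies*
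$$\mathbb Ef(A+Z)=\mathbb Ef(G)$$
*for every polynomial $f$ of degree at most $2q+1$.*

To round to signs we need bounded entries. Dividing $Z$ by its largest entry would cost a logarithm. The second lemma avoids this loss by using a bounded function with the same low-order Hermite coefficients as the identity.

**Lemma D.2 (Bounded entries).** *There is a bounded function $h$, depending only on $k$, with the following property. Let $Z=O_1DO_2$, where $D$ is a fixed diagonal matrix with $\|D\|_F=p$ and $\|D\|\le3\sqrt p$. Then, for $|H|\le k$,*
$$\mathbb E\prod_{e\in H}h(Z_e)=\mathbb EZ^H+O(p^{-2k}).$$

The third lemma replaces Gaussian factors by signs. Signs have too small a fourth moment, so we pair them with factors whose fourth moment is too large by the same amount.

**Lemma D.3 (Sign factors).** *Let $t\ge1$ and $rt^q=\delta p$, where $\delta\le\delta_0/2$. Let $A,A^\sharp,Z$ be independent and distributed as follows:*

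- *$A$ is a Rademacher $(r,t)$-spike;*
- *$A^\sharp$ is an $(r,t)$-spike whose factors equal $\pm\sqrt5$ with probability $1/10$ each, and zero otherwise;*
- *$Z$ is the matrix of Lemma D.1 for the parameters $(2r,t)$.*

*Then $X=A+A^\sharp+Z$ satisfies*
$$\sum_{1\le|H|\le k}(\mathbb EX^H)^2\le C\delta^2,$$
*where $C$ does not depend on $\delta$.*

After rounding, this sum controls the low-degree Fourier weight, and Fact E.4 supplies exact $k$-wise independence.

### D.2 Proof of Lemma D.1

For $j\ge1$, put
$$\tau_j(M)=p^{-j}\operatorname{Tr}(MM^\top)^j,\qquad z_j(M)=\tau_j(M)-\mathbb E\tau_j(G).$$
Write $\tau=(\tau_1,\dots,\tau_q)$ and $z=(z_1,\dots,z_q)$. Let $\Phi(z)$ be the vector of all monomials $z_1^{a_1}\cdots z_q^{a_q}$ with $1\le\sum_jja_j\le q$.

**Step 1: reduction to traces.** Both $G$ and $A+Z$ are invariant in distribution under left and right rotations. We may therefore replace $f$ by its average over such rotations.

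On diagonal matrices, this average is symmetric in the diagonal entries and even in each of them. It is thus a symmetric polynomial of degree at most $q$ in their squares. By Newton's identities and the singular value decomposition, it is an affine function of $\Phi(z(M))$.

Since $A$ is rotation invariant, $z(A+Z)$ has the distribution of $z(A+D)$. It suffices to arrange
$$\mathbb E\Phi(z(A+D))=\mathbb E\Phi(z(G)).\tag{6}$$

**Step 2: the right side of (6) is an interior point.** By Fact E.2, $z(G)$ converges in distribution to a Gaussian vector $\gamma$. We have
$$\nabla\tau_j(M)=2jp^{-j}(MM^\top)^{j-1}M.\tag{7}$$
The Poincaré inequality gives $\operatorname{Var}\tau_j(G)\le4j^2p^{-1}\mathbb E\tau_{2j-1}(G)=O(1)$. By hypercontractivity, every moment of $z(G)$ is bounded in $p$. Hence all moments converge to those of $\gamma$.

The vector $\gamma$ is nondegenerate. To see this, consider $\sum_{i\le j}a_i\tau_i(G)$ with $a_j\ne0$. By the Hermite expansion, its variance is at least the sum of the squared coefficients of its monomials of top degree $2j$. There are at least $(1-o(1))p^{2j}/(2j)$ such monomials, given by the simple $2j$-cycles when $j\ge2$ and by the squared entries when $j=1$. Each has a coefficient of absolute value at least $|a_j|p^{-j}$. The limiting variance is therefore positive.

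It follows that $\mathbb E\Phi(\gamma)$ is interior to the convex hull of $\Phi(\mathbb R^q)$. Otherwise, a supporting hyperplane would give a nonconstant polynomial $F$ with $F\ge\mathbb EF(\gamma)$ everywhere. This is impossible because $\gamma$ has full support.

Choose $\zeta_1,\dots,\zeta_n\in\mathbb R^q$ and $\omega>0$, depending only on $q$, such that the convex hull of the $\Phi(\zeta_i)$ contains the ball of radius $2\omega$ about $\mathbb E\Phi(\gamma)$. If each $\Phi(\zeta_i)$ is moved by at most $\omega$, comparison of support functions shows that the new hull contains the ball of radius $\omega$. For large $p$, that ball contains $\mathbb E\Phi(z(G))$.

It is therefore enough to find deterministic diagonal matrices $D_i$, obeying the stated norm bounds, with
$$\big\|\mathbb E\Phi(z(A+D_i))-\Phi(\zeta_i)\big\|_2\le\omega.\tag{8}$$
A suitable mixture of the $D_i$ then satisfies (6) exactly.

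**Step 3: prescribing the mean traces.** Let $m^\circ=(m_1^\circ,\dots,m_q^\circ)$ be the first $q$ moments of the Marchenko–Pastur distribution on $[0,4]$. In particular, $m_1^\circ=1$. Gaussian quadrature for this distribution gives distinct nodes $y_1^\circ,\dots,y_q^\circ\in(0,4)$ and positive weights $w_l^\circ$, summing to one, that reproduce these moments.

Consider the system
$$\sum_{l=1}^qw_ly_l^j=m_j,\qquad1\le j\le q.$$
Its Jacobian in $y$ at $(w^\circ,y^\circ)$ is a rescaled Vandermonde matrix, and so is invertible. By the implicit function theorem, there is $a\in(0,1/2)$ such that the system has a continuous solution $y(w,m)\in(0,4)^q$ for $\|w-w^\circ\|_\infty\le a$ and $m$ in the cube $\mathcal K=\{m:\|m-m^\circ\|_\infty\le a\}$.

For large $p$, fix such a $w$ for which the $pw_l$ are positive integers summing to $p$. Let $D(m)$ have diagonal entry $\sqrt{py_l}$ with multiplicity $pw_l$. Then
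$$\tau(D(m))=pm,\qquad\|D(m)\|\le2\sqrt p,\qquad\|D(m)\|_F^2=p^2m_1\ge p^2/2.$$

Let $M=A+D(m)$. The difference $(MM^\top)^j-D(m)^{2j}$ telescopes into $2j$ products. Each contains a factor $A$ or $A^\top$, and so has rank at most $r$. By Fact E.1, $\|A\|+\|D(m)\|$ is $O(\sqrt{tp})$ in every fixed moment norm. Hence $R(m)=\mathbb E\tau(A+D(m))-pm$ satisfies
$$|R_j(m)|\le Crt^j\le C\delta_0p.$$

Since $p^{-1}\mathbb E\tau(G)\to m^\circ$, the continuous map
$$m\mapsto p^{-1}\big\{\mathbb E\tau(G)+\zeta_i-R(m)\big\}$$
sends $\mathcal K$ into itself when $\delta_0$ is small and $p$ is large. Brouwer's theorem gives a fixed point $m$. With $D_i=D(m)$, we obtain
$$\mathbb Ez(A+D_i)=\zeta_i.$$

**Step 4: fluctuations.** Put $M=A+D_i$ and $\chi=z(M)-\zeta_i$. Each $\chi_j$ is a centered polynomial of degree at most $4j$ in the Gaussian factors $U,V$ of $A$. By (7),
$$\|\nabla_U\chi_j\|_F\le2jp^{-j}\sqrt{t/p}\,\|M\|^{2j-1}\|V\|_F,$$
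and similarly for $\nabla_V\chi_j$. The Poincaré inequality gives
$$\mathbb E\chi_j^2\le Cp^{-2j}\cdot\frac tp\cdot(tp)^{2j-1}\cdot pr=Ct^{2j}\frac rp.$$
By hypercontractivity, $\|\chi_j\|_{L^q}\le Ct^j\sqrt{r/p}$.

Expand a coordinate of $\Phi(\zeta_i+\chi)-\Phi(\zeta_i)$ in powers of $\chi$. The linear terms have mean zero. Every other term is a bounded multiple of $\chi_{j_1}\cdots\chi_{j_\ell}$, where $2\le\ell\le q$ and $j_1+\dots+j_\ell\le q$. By Hölder's inequality, its mean has absolute value at most
$$Ct^q(r/p)^{\ell/2}\le Ct^qr/p\le C\delta_0.$$
This proves (8) for sufficiently small $\delta_0$. ∎

### D.3 Proof of Lemma D.2

Let $g_0\sim\mathcal N(0,1)$. The functionals $h\mapsto\mathbb E\{h(g_0)g_0^j\}$, for $0\le j\le16k$, are linearly independent on smooth compactly supported functions. We can therefore choose such an $h$ with
$$\mathbb E\{h(g_0)g_0^j\}=\mathbb Eg_0^{j+1},\qquad0\le j\le16k.$$

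By permutation invariance, assume $H\subset[k]^2$. On $k\times k$ matrices, define
$$F(x)=\prod_{e\in H}h(x_e)-x^H.$$
Let $g$ be a $k\times k$ standard Gaussian matrix. Factoring expectations of monomials over the entries gives
$$\mathbb E\{F(g)Q(g)\}=0\quad\text{for every polynomial }Q\text{ of degree at most }16k.\tag{9}$$
We must show that $\mathbb EF(Z_0)=O(p^{-2k})$, where $Z_0$ is the upper-left $k\times k$ corner of $Z$.

**Step 1: a representation of the corner.** Let $p\Gamma$ be the Gram matrix of the first $k$ rows of $O_1D$. For a fixed unit vector $x$, the variable $x^\top\Gamma x$ is distributed as $w^\top D^2w/p$, with $w$ uniform on the sphere. This function of $w$ has mean one and Lipschitz constant at most $18$. Concentration on the sphere and polarization show that $\|\Gamma-I\|=O(p^{-1/2})$ in every fixed moment norm.

Given $O_1$, the first $k$ rows of $Z$ are distributed as $\sqrt p\,\Gamma^{1/2}$ times the first $k$ rows of a Haar matrix. The latter can be written as $(gg^\top+g'g'^\top)^{-1/2}[g,g']$, where $g'$ is a $k\times(p-k)$ standard Gaussian matrix. Thus
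$$Z_0\overset d=(I+J)^{1/2}(I+J')^{-1/2}g,\qquad J=\Gamma-I,\qquad J'=\frac{g'g'^\top}p-I+\frac{gg^\top}p,$$
where $\Gamma,g,g'$ are independent. Both $\|J\|$ and $\|J'\|$ are $O(p^{-1/2})$ in every fixed moment norm.

**Step 2: Taylor expansion.** For fixed $g$, let $P$ be the Taylor polynomial of degree $4k-1$, at the origin, of
$$(J,J')\mapsto F\big((I+J)^{1/2}(I+J')^{-1/2}g\big).$$
All derivatives of $F$ grow at most polynomially. On the event $\|J\|,\|J'\|\le1/2$, the remainder is therefore at most
$$C(1+\|g\|)^{C}\big(\|J\|+\|J'\|\big)^{4k},$$
whose mean is $O(p^{-2k})$.

The complementary event has probability smaller than any fixed power of $1/p$. Its contribution is negligible, because $|F(Z_0)|\le Cp^{k/2}$ and $\mathbb EP^2=O(1)$. Hence $\mathbb EF(Z_0)=\mathbb EP+O(p^{-2k})$.

**Step 3: the Taylor polynomial has mean zero.** Substitute the formula for $J'$ and condition on $(\Gamma,g')$. Then $P$ is a linear combination of terms $Q(g)\,\partial^\lambda F(g)$, where $|\lambda|<4k$ and $Q$ is a polynomial of degree less than $12k$. Gaussian integration by parts turns the mean of each such term into $\mathbb E\{F(g)\widetilde Q(g)\}$, with $\deg\widetilde Q<16k$. This vanishes by (9). ∎

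### D.4 Proof of Lemma D.3

For $1\le|H|\le k$, let $\kappa_H(M)$ be the joint cumulant of the entries $(M_e)_{e\in H}$. Cumulants add over independent summands, and $\kappa_H(G)=0$. By Lemma D.1, $\kappa_H(Z)$ is the negative of the corresponding cumulant of a Gaussian $(2r,t)$-spike. Every spike is a sum of independent rank-one matrices, so
$$\kappa_H(X)=r\,(t/p)^{|H|/2}\big(K_H^{\rm sign}+K_H^\sharp-2K_H^{\rm Gauss}\big).\tag{10}$$
Here $K_H=\kappa_H(uv^\top)$, where $u,v$ have i.i.d. entries from the indicated factor distribution.

View $H$ as a bipartite graph with $\nu(H)$ nonisolated vertices. If some vertex has odd degree, all three $K_H$ vanish by sign symmetry. If $H$ is disconnected, they vanish by independence. In the remaining case, $|H|$ is even and hence at most $2q$. Also,
$$|H|-\nu(H)=\sum_x\big(\deg(x)/2-1\big)\ge0,$$
where the sum is over nonisolated vertices. We distinguish three cases.

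1. **$|H|=\nu(H)$.** Then $H$ is a cycle. No proper nonempty subgraph has all degrees even, so each $K_H$ equals the corresponding moment, which is $1$. The bracket in (10) is zero.

2. **$|H|=\nu(H)+1$.** Then $H$ consists of two cycles sharing one vertex. These cycles are its only proper nonempty subgraphs with even degrees, so $K_H=\mathbb Eu_1^4-1$. The three fourth moments are $1$, $5$ and $3$. The bracket is $0+4-2\cdot2=0$.

3. **$|H|\ge\nu(H)+2$.** The bracket is $O(1)$, so
$$|\kappa_H(X)|\le Crt^qp^{-1-\nu(H)/2}=C\delta p^{-\nu(H)/2}.$$

The last bound therefore holds for every $H$. The moment $\mathbb EX^H$ is a sum, over partitions $H=H_1\cup\dots\cup H_\ell$, of the products $\prod_i\kappa_{H_i}(X)$. Since $\sum_i\nu(H_i)\ge\nu(H)$ and $\delta\le1$,
$$|\mathbb EX^H|\le C\delta p^{-\nu(H)/2}.$$
For each $\nu\le2k$, at most $Cp^\nu$ sets $H$ have $|H|\le k$ and $\nu(H)=\nu$. Summing the squares proves the lemma. ∎

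### D.5 Proof of Lemma 2.4

Let $\delta\le\delta_0/2$ be a constant, to be fixed at the end. For large $p$ we have $t\ge1$. Take $A,A^\sharp,Z,X$ from Lemma D.3, and put $b=\sqrt{200k}$. We replace the three summands of $X$ by bounded matrices.

First consider the spikes. If $r=1$, their entries are at most $5$ in absolute value, so clipping at $b$ has no effect. Otherwise $q\ge2$, and
$$rt/p\le(r/p)^{1-1/q}\le(r/p)^{1/2}\le1/\log p.$$
By Hoeffding's inequality, the entries of both spikes then have bounded moments of every fixed order. Each entry exceeds $b$ in absolute value with probability at most $2p^{-b^2/50}=2p^{-4k}$. A union bound gives $\mathbb P(A\ne[A]_b)=o(1)$. By Cauchy–Schwarz, clipping changes $\mathbb EA^H$ and $\mathbb E(A^\sharp)^H$ by $O(p^{-2k})$ for $|H|\le k$.

Next consider $Z=O_1DO_2$. Put $a=\|D\|_F/p\in[1/\sqrt2,2]$ and
$$\widetilde Z_e=a\,h(Z_e/a).$$
Lemma D.2, applied to $D/a$ conditionally on $D$, gives $\mathbb E\widetilde Z^H=\mathbb EZ^H+O(p^{-2k})$. Also, $\|\widetilde Z\|_{\max}\le2\|h\|_\infty$.

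Set $\widetilde X=[A]_b+[A^\sharp]_b+\widetilde Z$. Expanding products and using the independence of the three summands, we obtain
$$\mathbb E\widetilde X^H=\mathbb EX^H+O(p^{-2k}),\qquad|H|\le k.$$

Finally, define
$$\varepsilon=\frac1{2b+2\|h\|_\infty},\qquad N=\varepsilon\big([A^\sharp]_b+\widetilde Z\big).$$
Then $N$ is independent of $A$, $\|N\|_{\max}\le1-\varepsilon b$, and $\xi^\circ=\operatorname{Rad}(\varepsilon\widetilde X)$. Conditional independence gives $\mathbb E(\xi^\circ)^H=\varepsilon^{|H|}\mathbb E\widetilde X^H$. There are $O(p^{2k})$ sets $H$ with $|H|\le k$, so Lemma D.3 yields
$$\sum_{1\le|H|\le k}\big\{\mathbb E(\xi^\circ)^H\big\}^2\le C\delta^2+o(1).$$
For small $\delta$ and large $p$, the right side is at most $e^{-2k}/100$. Fact E.4 completes the proof. ∎

## E Other technical results

**Fact E.1** (Vershynin, 2018, Theorem 4.4.5; 2012, Theorem 5.39). If a matrix $M$ has at most $p$ rows and columns, and independent centered entries with sub-Gaussian parameter one, then $\mathbb E\|M\|^{2j}\le\{C(p+j)\}^j$ for all $j\ge1$, with $C$ absolute. If a $p\times m$ matrix has i.i.d. entries from a fixed bounded distribution with mean zero and variance one, and $m=o(p)$, then its smallest singular value is at least $\sqrt{p/2}$ with probability $1-o(1)$.

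**Fact E.2** (Jonsson, 1982; see also Bai and Silverstein, 2004). For fixed $j$, $p^{-1}\mathbb E\operatorname{Tr}(GG^\top/p)^j$ converges to the $j$th moment of the Marchenko–Pastur distribution on $[0,4]$. For fixed $q$, the centered traces $\operatorname{Tr}(GG^\top/p)^j-\mathbb E\operatorname{Tr}(GG^\top/p)^j$, $j\le q$, converge jointly in distribution to a Gaussian vector.

**Fact E.3** (Gaussian Poincaré inequality and hypercontractivity). A polynomial $F$ of degree $d$ in independent standard Gaussians satisfies $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$ and $\|F\|_{L^a}\le(a-1)^{d/2}\|F\|_{L^2}$ for $a\ge2$.

**Fact E.4** (O'Donnell and Zhao, 2018, Theorem 1.1). Every random vector $x\in\{-1,1\}^n$ is within total variation distance
$$e^k\Big\{\sum_{1\le|H|\le k}(\mathbb Ex^H)^2\Big\}^{1/2}$$
of a vector of $k$-wise independent uniform signs.

**Fact E.5** (see Raskutti et al., 2011). For $1\le s\le\sqrt n$ and large $n$, the minimax squared risk of estimating an $s$-sparse vector in $\mathbb R^n$ under standard Gaussian noise is at least $cs\log(n/s)$, with $c$ absolute.
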